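# EARLY STOPPING SUBSUMES REGULARIZATION IN REWEIGHTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting algorithms for worst-group performance are known to converge to the ERM interpolator, so they are used with either large regularization or early stopping. These two remedies are usually compared with the sample weights held fixed, and then they agree only approximately. In this work, we let the weights vary and ask which models each remedy can produce. We prove that for linear models with any smooth convex loss, *every $L_2$-regularized model is exactly an iterate of unregularized gradient descent with some static sample weights*. For wide neural networks, the same holds up to an error that vanishes with the width. We then show that the converse is true for the logistic loss and false for the squared loss, where early stopping on $n$ samples can exceed all regularized predictions by a factor of $2^{\Theta(n)}$. Finally, we prove that the static weights are PPAD-hard to find, even to constant accuracy, while dynamic weights that do the same job can be found by solving $n$ convex quadratic programs.

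## 1 Introduction

Models trained by empirical risk minimization (ERM) can be accurate on average and still fail on minority groups. The common response is to reweight the training samples, as in importance weighting and Group DRO (Sagawa et al., 2020a).

For overparameterized models, however, the effect of the weights fades during training. Anonymous (2022) proved that linear models and wide networks reach the ERM interpolator whenever the weights converge to positive limits, and that small regularization does not prevent this. That paper recommends either large regularization or early stopping. Its experiments favor the latter: with importance weighting on Waterbirds, early stopping gives 83.7% worst-group accuracy, while the best weight decay gives 71.0%. Its theory does not compare the two.

In this work, we ask: *if we are free to choose the weights, can regularization give us any model that early stopping cannot?* For linear models the answer is no. Every regularized model lies exactly on the trajectory of an unregularized static reweighting algorithm. This requires no statistical assumption and no linear independence of the inputs. So the best early-stopped model is at least as good as the best regularized one, on every training set and under every test criterion.

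This is not a matter of counting parameters. Both families of models have $n$ parameters, yet for the squared loss the inclusion is strict as soon as two samples reinforce each other, and the gap can be exponential.

Our existence proof is topological and gives no efficient algorithm. We show that none exists unless PPAD is easy. Dynamic weights, in contrast, can be computed efficiently. This separates static from dynamic reweighting computationally.

### 1.1 Related work

**Reweighting and overfitting.** The fading effect of sample weights was observed by Byrd & Lipton (2019) and Sagawa et al. (2020a;b). Zhai et al. (2023) extend the analysis of Anonymous (2022) to classification. Zhao & Thrampoulidis (2026) explain why reweighting helps early in training, in a model with unconstrained features.

**Early stopping versus regularization.** Existing comparisons keep the weights fixed. Suggala et al. (2018) and Wu et al. (2025a) bound the discrepancy between the two paths. For well-specified linear regression, the risk of early stopping is at most a constant times that of ridge regression (Ali et al., 2019; Wu et al., 2025b). The known exact correspondences change the penalty or the optimizer (Ali et al., 2019; Yilmaz & Heckel, 2022; Sonthalia et al., 2024). The closest is in Sonthalia et al. (2024), who reach the ridge solution of a least squares problem with a separate learning rate for each eigendirection. Our correspondence is exact with the ordinary penalty and a scalar learning rate, and it covers non-quadratic losses.

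**The set of weighted solutions.** Gilstein & Leamer (1983) describe the set of all weighted least squares estimates. Such estimates are convex combinations of interpolators of subsamples (Ben-Tal & Teboulle, 1990; see Dereziński et al., 2020, for the link to ridge regression). We use this fact in Section 4.

## 2 Preliminaries

We are given samples $(x_i,y_i)$, $i=1,\dots,n$, with $\|x_i\|\le M$, where $\|\cdot\|$ is the Euclidean norm. Let $X=(x_1,\dots,x_n)$ and $\Theta=X^\top X$. Let $\ell_i(u)$ be the loss of predicting $u\in\mathbb R$ on sample $i$.

**Assumption 1.** *Each $\ell_i$ is convex, and $\ell_i'$ is 1-Lipschitz.*

This holds for the squared loss $\frac12(u-y_i)^2$ and for the logistic loss, and we assume it throughout. Except in Section 3.2, the model is $f(x)=\langle\theta,x\rangle$, and we translate the parameters so that $\theta^{(0)}=0$. The *residuals* are $r_i(\theta)=-\ell_i'(\langle\theta,x_i\rangle)$. We write $Q=\operatorname{diag}(q)$ and $W=\operatorname{diag}(w)$.

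### 2.1 Reweighting algorithms

A reweighting algorithm chooses probability vectors $q^{(t)}$ and runs

$$\theta^{(t+1)}=\theta^{(t)}+\eta\,XQ^{(t)}r(\theta^{(t)}).\tag{1}$$

It is *static* if $q^{(t)}\equiv q$, and *dynamic* otherwise. Note that $\theta^{(t)}=X\alpha^{(t)}$, where $\alpha^{(t)}=\eta\sum_{s<t}Q^{(s)}r(\theta^{(s)})$.

### 2.2 Two ways to avoid overfitting

Fix any $\eta_0\in(0,1/(2M^2)]$. Let $\mathcal M_{\rm es}$ be the set of *early-stopped models*, that is, all iterates of (1) with static weights and $\eta\le\eta_0$.

Let $\mathcal M_{\rm reg}$ be the set of *regularized models*. It consists of $0$ and the minimizers of

$$\sum_i\hat q_i\,\ell_i(f(x_i))+\frac\mu2\|\theta-\theta^{(0)}\|^2\tag{2}$$

for all probability vectors $\hat q$ and all $\mu>0$. With $\hat w=\hat q/\mu$, the minimizer $\hat\theta$ is characterized by

$$\hat\theta=X\hat\alpha,\qquad \hat\alpha=\hat W\hat r,\qquad \hat r=r(\hat\theta).\tag{3}$$

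The set $\mathcal M_{\rm reg}$ also contains the limit of any convergent regularized run of a dynamic algorithm such as Group DRO. Indeed, passing to a subsequence along which the weights converge gives (3).

## 3 Early stopping reproduces regularization

In this section we prove that $\mathcal M_{\rm reg}\subseteq\mathcal M_{\rm es}$, and then extend the result to neural networks. The proofs of all theorems are in Appendix A.

### 3.1 Linear models

**Theorem 1.** *Let $\hat\theta\ne0$ minimize (2). Define*

$$\mathcal I=\{i:\hat\alpha_i\ne0\},\qquad \gamma=\min_{i\in\mathcal I}|\hat r_i|,\qquad \tau=\frac2\mu+\frac{2\|\hat\theta\|^2}{\gamma^2}.$$

*For every integer $T\ge M^2\tau$, there are static weights $q$ with support $\mathcal I$ and a learning rate $\eta\le\tau/T$ such that (1) gives*

$$\theta^{(T)}=\hat\theta.$$

*Moreover, $\|\theta^{(t)}-\hat\theta\|$ is non-increasing for $t\le T$, and $w=\eta Tq$ satisfies*

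$$\chi(w):=\sum_{i\in\mathcal I}\hat r_i^2\,\frac{(w_i-\hat w_i)^2}{w_i}\le\|\hat\theta\|^2.\tag{4}$$

The usual rule of thumb is to keep the weights and stop at time $\eta T=1/\mu$, which means $w=\hat w$. Theorem 1 says that a correction of the weights, bounded by (4), makes this rule exact.

The intuition is that the two remedies agree at extreme weights. Under either one, a sample with $w_i=0$ is unused, and a sample with $w_i=\infty$ is fitted if possible. We deform one remedy continuously into the other, and show that the weights producing $\hat\theta$ cannot escape to either extreme. By a degree argument, they cannot all disappear.

**Corollary 2.** *We have $\mathcal M_{\rm reg}\subseteq\mathcal M_{\rm es}$. Hence the worst-group test risk $\mathcal R_{\max}$, like any other function of the model, satisfies*

$$\inf_{\theta\in\mathcal M_{\rm es}}\mathcal R_{\max}(\theta)\le\inf_{\theta\in\mathcal M_{\rm reg}}\mathcal R_{\max}(\theta).$$

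**Remark.** *Theorem 1 extends to any strongly convex penalty, with gradient descent replaced by the corresponding mirror descent. See Appendix A.1.*

### 3.2 Linearized and wide neural networks

A linearized network is a linear model in the features $\nabla_\theta f^{(0)}(x)$, once the offsets $f^{(0)}(x_i)$ are absorbed into the losses. So Theorem 1 applies to it exactly. For a nonlinear model, trained by gradient descent on the weighted risk, we have the following.

**Theorem 3.** *Let the losses be non-negative and at most $B$ at initialization, and let $R=\sqrt{2B/\mu}$. Suppose that for all $\|x\|\le1$, the gradient $\nabla_\theta f(x;\theta)$ is bounded by $M$ and is $\varepsilon$-Lipschitz on the ball $\|\theta-\theta^{(0)}\|\le2R+2$. Let the inputs lie in the unit ball, and let $\hat\theta$ be any stationary point of (2) at which (2) is at most its initial value.*

*There are $C,\varepsilon_0>0$, depending only on $B,\mu,M$, such that if $0<\varepsilon\le\varepsilon_0$, then some unregularized static reweighting algorithm with $\eta\le\eta_0$ has an iterate satisfying*

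$$\sup_{\|x\|\le1}\big|f(x;\theta^{(T)})-f(x;\hat\theta)\big|\le C\varepsilon^{1/3}.$$

*If all residuals at $\hat\theta$ have magnitude at least $\gamma\in[\varepsilon^{1/3},1]$, the bound improves to $C\varepsilon/\gamma^2$.*

Consider a fully-connected network of width $\tilde d$ with NTK scaling, zero initial output weights, and a Lipschitz activation with Lipschitz derivative. Lemma 11 of Anonymous (2022) states that on any fixed ball, the gradient conditions above hold with $\varepsilon=M\tilde d^{-1/4}$, with probability tending to one as $\tilde d\to\infty$. The error in Theorem 3 therefore vanishes with the width, uniformly over $\hat q$. No condition on the smallest kernel eigenvalue is needed.

## 4 Can regularization reproduce early stopping?

We now study the reverse inclusion. In this section $M=1$.

**Theorem 4.** *(i) If no $\ell_i'$ has a zero, as for the logistic loss, then $\mathcal M_{\rm es}=\mathcal M_{\rm reg}$.*

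*(ii) For the squared loss with linearly independent inputs and non-zero labels, $\mathcal M_{\rm es}=\mathcal M_{\rm reg}$ if and only if $y_iy_j\langle x_i,x_j\rangle\le0$ for all $i\ne j$.*

So for the squared loss, one pair of positively correlated inputs with the same label already makes early stopping strictly more expressive.

To measure the gap, let $\theta_S$ be the minimum-norm interpolator of the subsample $S\subseteq\{1,\dots,n\}$, with $\theta_\emptyset=0$. These are the models obtained by discarding data, as in Sagawa et al. (2020b). Put

$$F(x)=\max_S|\langle\theta_S,x\rangle|.$$

Every regularized model is a convex combination of the $\theta_S$, so its prediction at $x$ has magnitude at most $F(x)$.

**Theorem 5.** *Consider the squared loss with linearly independent inputs.*

*(i) Every $\theta\in\mathcal M_{\rm es}$ satisfies $|\langle\theta,x\rangle|\le(2n+1)\,2^{(n+1)/2}F(x)$ for all $x$.*

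*(ii) For every even $n$, there are unit-norm inputs, labels in $[0,1]$ and a test point $x$ with $F(x)>0$, such that an early-stopped ERM iterate satisfies*

$$|\langle\theta,x\rangle|\ge\Big(\frac{2^{n/4}}{5n}-1\Big)F(x).$$

Regularization can only average the subsample models, whereas early stopping can extrapolate beyond them. The example in (ii) is a worst case whose labels have very different scales. It is analogous to the passive RC circuits with gain above one of Epstein (1951).

## 5 Can the weights be found efficiently?

In this section we allow variable learning rates $\eta_t\le\eta_0$, for both static and dynamic weights. Dynamic weights can be constructed explicitly.

**Theorem 6.** *Given a minimizer $\hat\theta$ of (2), one can construct a dynamic reweighting algorithm that reaches $\hat\theta$ exactly, without regularization, in at most $n+1/(\mu\eta_0)$ steps. The construction solves at most $n$ convex quadratic programs. The total weight of sample $i$ satisfies $\sum_t\eta_tq_i^{(t)}\le\hat q_i/\mu$.*

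Static weights behave differently, even on nearly orthonormal data.

**Theorem 7.** *There are constants $\delta,\eta_0,C>0$ for which the following problem is PPAD-hard under the squared loss.*

*Input: a rational Gram matrix $\Theta$ with unit diagonal, eigenvalues in $[2/3,4/3]$ and at most eight non-zero entries per row; rational labels in $[-C,C]$; and rational $\hat w\in[1/C,C]^n$, which defines $\hat\theta$ by (3).*

*Output: static weights $q$ and learning rates $\eta_1,\dots,\eta_T\in(0,\eta_0]$ such that $|\langle\theta^{(T)}-\hat\theta,x_i\rangle|\le\delta$ for all $i$.*

A solution always exists by Theorem 1, and $\hat\theta$ itself comes from one linear system. The difficulty is that static weights cannot react during training. A heavily weighted sample is fitted early, but its final residual depends on how its neighbors are moving at the end. Their motion depends in turn on how quickly other samples were fitted at the start. We use this loop to simulate a cyclic Boolean circuit.

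## 6 Conclusion

We compared the models that reweighting can produce with early stopping and with regularization. For linear models, early stopping produces every regularized model exactly, and for the squared loss it generally produces more. The matching static weights are PPAD-hard to compute, while matching dynamic weights are easy to compute.

Our weights are chosen per sample and depend on the labels, and our models have scalar outputs. The results therefore do not say that a given algorithm, such as Group DRO, is always better with early stopping. They say that in this setting, any benefit of the $L_2$ penalty can also be obtained through the weights and the stopping time.

## A Proofs

### A.1 Proof of Theorem 1

Deleting the samples outside $\mathcal I$ preserves (3). So assume that all $\hat w_i>0$ and $\hat r_i\ne0$, with $\|\hat w\|_1\le1/\mu$.

For $w\in(0,\infty)^n$ and $s\in[0,1]$, put $L(\theta)=\sum_iw_i\ell_i(\langle\theta,x_i\rangle)$ and $h=(1-s)/T$. Starting from $\alpha_0=0$, take $T$ gradient steps and then one proximal step:

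$$\theta_t=X\alpha_t,\qquad \alpha_{t+1}=\alpha_t+hWr(\theta_t),\qquad \theta=\arg\min_u\Big\{sL(u)+\tfrac12\|u-\theta_T\|^2\Big\}.$$

Define $A_s(w)=\alpha_T+sWr(\theta)$. By stationarity, $\theta=XA_s(w)$. By strong convexity, $A_s(w)$ is continuous in $(s,w)$. The case $s=0$ is early stopping, and $s=1$ is regularization.

**Lemma 8.** *If $T\ge M^2\|w\|_1$, then $\|\theta-\theta_t\|$ is non-increasing in $t\le T$, and*

$$\sum_i\frac{\big(w_ir_i(\theta)-A_s(w)_i\big)^2}{w_i}\le\|\theta\|^2.$$

*Proof.* The function $L$ is $M^2\|w\|_1$-smooth, so the descent lemma gives

$$h\,[L(\theta_{t+1})-L(\theta_t)]\le-\tfrac12\|\theta_{t+1}-\theta_t\|^2.\tag{5}$$

The proximal step does not increase $L$ either, so $L(\theta)\le L(\theta_{t+1})$ for all $t<T$.

Assumption 1 implies the standard inequality

$$\tfrac12(\ell_i'(u)-\ell_i'(v))^2\le\ell_i(u)-\ell_i(v)-\ell_i'(v)(u-v).$$

Apply it with $u=\langle\theta,x_i\rangle$ and $v=\langle\theta_t,x_i\rangle$, multiply by $hw_i$, and sum over $i$:

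$$\begin{aligned}\frac h2\sum_iw_i(r_i(\theta)-r_i(\theta_t))^2&\le h[L(\theta)-L(\theta_t)]+\langle\theta_{t+1}-\theta_t,\theta-\theta_t\rangle\\&\le\tfrac12\|\theta-\theta_t\|^2-\tfrac12\|\theta-\theta_{t+1}\|^2.\end{aligned}\tag{6}$$

This proves the monotonicity. Since $hT+s=1$, we have

$$w_ir_i(\theta)-A_s(w)_i=w_ih\sum_{t<T}(r_i(\theta)-r_i(\theta_t)).$$

Square this, apply Cauchy–Schwarz with $hT\le1$, and sum (6) over $t$. □

Let $\Omega=\{w\in(0,\infty)^n:\chi(w)<2\|\hat\theta\|^2\}$. Each term of $\chi$ diverges as $w_i\to0$ or $w_i\to\infty$. Hence $\Omega$ is a bounded open neighborhood of $\hat w$ whose closure lies in $(0,\infty)^n$.

Since $w_i\le2\hat w_i+(w_i-\hat w_i)^2/w_i$, we have $\|w\|_1\le\tau$ on $\overline\Omega$, so Lemma 8 applies there. If $w\in\overline\Omega$ and $A_s(w)=\hat\alpha$, then $\theta=\hat\theta$ and Lemma 8 gives $\chi(w)\le\|\hat\theta\|^2$. Therefore $A_s\ne\hat\alpha$ on $\partial\Omega$ for all $s$.

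Next we deform $A_1$ into a linear map. For $\lambda\in[0,1]$, let $B_\lambda$ be the map $A_1$ built from the convex losses $(1-\lambda)\ell_i(u)-\lambda\hat r_iu$. It is continuous in $(\lambda,w)$ and satisfies

$$B_\lambda(w)=W\big[(1-\lambda)\,r(XB_\lambda(w))+\lambda\hat r\big].$$

If $B_\lambda(w)=\hat\alpha$, then $W\hat r=\hat W\hat r$, so $w=\hat w\notin\partial\Omega$. Moreover, $B_0=A_1$, and $B_1(w)=\operatorname{diag}(\hat r)\,w$ is linear and invertible.

The Brouwer degree is invariant under homotopies that avoid the target on the boundary, and a non-zero degree implies that the target is attained (Lloyd, 1978). Here

$$\deg(A_0,\Omega,\hat\alpha)=\deg(B_1,\Omega,\hat\alpha)=\pm1,$$

so $A_0(w)=\hat\alpha$ for some $w\in\Omega$. Take $q=w/\|w\|_1$ and $\eta=\|w\|_1/T$. The remaining claims follow from Lemma 8. □

**Other penalties.** Let $\psi$ be finite and 1-strongly convex, with minimum $\psi(0)=0$. Mirror descent uses $\theta_t=\nabla\psi^*(X\alpha_t)$. Put

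$$D_t(u)=\psi(u)-\psi(\theta_t)-\langle X\alpha_t,u-\theta_t\rangle,\qquad d_t=X(\alpha_{t+1}-\alpha_t),$$

and use $D_T(u)$ in the proximal step. The right side of (5) becomes $-\langle d_t,\theta_{t+1}-\theta_t\rangle+D_t(\theta_{t+1})=-D_{t+1}(\theta_t)$. The last line of (6) becomes $\langle d_t,\theta-\theta_t\rangle-D_{t+1}(\theta_t)=D_t(\theta)-D_{t+1}(\theta)$. The rest is unchanged, with the model $\nabla\psi^*(X\alpha)$ in place of $X\alpha$ and $2\psi(\hat\theta)$ in place of $\|\hat\theta\|^2$.

### A.2 Proof of Theorem 3

Constants $C$ depend only on $B,\mu,M$. The bound on (2) gives $\|\hat\theta-\theta^{(0)}\|\le R$. We linearize at $\hat\theta$:

$$\varphi_i=\nabla_\theta f(x_i;\hat\theta),\qquad\bar f_i(\theta)=f(x_i;\hat\theta)+\langle\varphi_i,\theta-\hat\theta\rangle.$$

With $\hat r_i=-\ell_i'(f(x_i;\hat\theta))$, stationarity reads $\hat\theta-\theta^{(0)}=\sum_i\hat w_i\hat r_i\varphi_i$.

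Take $\gamma=\varepsilon^{1/3}$ for the first claim, and the given $\gamma$ for the second. Discard the samples with $|\hat r_i|<\gamma$, and let

$$\bar\theta^{(0)}=\theta^{(0)}+\sum_{i\text{ discarded}}\hat w_i\hat r_i\varphi_i.$$

Then $e_0=\|\bar\theta^{(0)}-\theta^{(0)}\|$ is at most $M\varepsilon^{1/3}/\mu\le1$ in the first case, and is zero in the second. If $\bar\theta^{(0)}=\hat\theta$, take $T=0$.

Otherwise, $\hat\theta$ is exactly a regularized solution of the linear model $\bar f$ on the remaining samples, with initialization $\bar\theta^{(0)}$. Theorem 1, with $T$ large, gives $q$ and $\eta\le\eta_0$ with $\eta T\le C/\gamma^2$. The linear iterates $\bar\theta^{(t)}$ end at $\hat\theta$ and stay within $R+1$ of it.

Train the nonlinear model from $\theta^{(0)}$ with the same $q$ and $\eta$, and let $e_t=\|\theta^{(t)}-\bar\theta^{(t)}\|$. While $e_t\le1$, the iterate stays in the given ball. On this ball,

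$$|f(x_i;\theta)-\bar f_i(\theta)|\le C\varepsilon,\qquad\|\nabla_\theta f(x_i;\theta)-\varphi_i\|\le C\varepsilon.$$

The residuals there are at most $C$, because they are at most $\sqrt{2B}$ at initialization. So the gradients of the two weighted risks differ by at most $C\varepsilon$.

A gradient step on the linear model's risk is non-expansive, since that risk is convex and $M^2$-smooth. Hence $e_{t+1}\le e_t+C\eta\varepsilon$. By induction,

$$e_t\le e_0+C\varepsilon/\gamma^2\le1\qquad(t\le T)$$

when $\varepsilon_0$ is small. The outputs at time $T$ differ by at most $Me_T$. □

### A.3 Proof of Theorem 4

Corollary 2 gives one inclusion. For the other, (3) shows that an iterate is a regularized model whenever the ratios $\alpha_i^{(t)}/r_i(\theta^{(t)})$ are defined and non-negative, since we can take them as $\hat w$.

(i) Each $r_i$ has a constant sign, and $\alpha_i^{(t)}$ is a non-negative combination of its values. So the ratios are non-negative.

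(ii) Replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ where needed, assume that all $y_i>0$. The residual vector at step $t$ is $(I-\eta\Theta Q)^ty$.

If all off-diagonal entries of $\Theta$ are non-positive, then $I-\eta\Theta Q$ is non-negative with a positive diagonal. The residuals stay positive, so the ratios are non-negative.

Now suppose $\Theta_{12}>0$, and use weights with support $S=\{1,2\}$. The matrix $\Theta_SQ_S$ has positive entries and eigenvalues $1\ge\lambda_1>\lambda_2>0$. The eigenvector for $\lambda_2$ is orthogonal to the positive left Perron vector, so its entries have opposite signs.

The vector $y_S$ is an eigenvector only if $Q_Sy_S\propto\Theta_S^{-1}y_S$, which holds for at most one $q$. For any other $q$, the $\lambda_2$ component eventually dominates, so one of the two residuals becomes negative. At the first step where this happens, $r_i<0$ and $\alpha_i>0$ for some $i$. By linear independence, $\alpha$ is determined by $\theta$, so (3) cannot hold. □

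### A.4 Proof of Theorem 5

Let $k=X^\top x$, so that $\langle\theta_S,x\rangle=k_S^\top\Theta_S^{-1}y_S$.

(i) Expand $\det(I+W(\Theta+yk^\top))$ in principal minors, and apply the matrix determinant lemma on both sides. This gives the known identity

$$k^\top(I+W\Theta)^{-1}Wy=\sum_S\frac{\det(W_S\Theta_S)}{\det(I+W\Theta)}\langle\theta_S,x\rangle\tag{7}$$

for every complex diagonal $W$ such that $I+W\Theta$ is invertible. For $w\ge0$, it is the convex combination mentioned in Section 4.

Delete the samples of weight zero, and put $h_t=\langle\theta^{(t)}-\theta^{(t-1)},x\rangle$. Then

$$H(z)=\sum_{t\ge1}h_tz^{-t}=k^\top\big((z-1)I+\eta Q\Theta\big)^{-1}\eta Qy,$$

which is (7) with $W=\eta Q/(z-1)$. The eigenvalues $a_j$ of $\eta Q\Theta$ are positive and sum to at most $1/2$. For $|z|=1$,

$$|z-1+a_j|^2=(1-a_j)|z-1|^2+a_j^2\ge\tfrac12(1-a_j)(|z-1|+a_j)^2.$$

Taking absolute values in (7), and using $\prod_j(1-a_j)\ge1/2$, we obtain

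$$|H(z)|\le F(x)\prod_j\frac{|z-1|+a_j}{|z-1+a_j|}\le2^{(n+1)/2}F(x).$$

Boyd & Doyle (1987) prove that $\sum_t|h_t|\le(2n+1)\sup_{|z|=1}|H(z)|$ for every proper rational $H$ of degree at most $n$ with all poles in the open unit disk. This proves (i).

(ii) Let $n=2m$. Consider the following system in $\xi=(a_1,b_1,\dots,a_m,b_m)$, started at zero:

$$\dot a_j=o_{j-1}-a_j,\qquad\dot b_j=a_j-b_j,\qquad o_j=1-2\sum_{l\le j}b_l.$$

It has the form $\dot\xi=v-(I+N)\xi$, with $N$ strictly lower triangular and $v\in\{0,1\}^n$. Its output is $u^\top\xi=\sum_jb_j=(1-o_m)/2$.

Hold the variables outside $S$ at zero and put the others at equilibrium. Then $b_j\in\{0,o_{j-1}\}$, so $o_j=\pm o_{j-1}$. Hence $u_S^\top(I+N)_S^{-1}v_S\in\{0,1\}$, and the value 1 occurs.

Along the flow, $o_m$ has Laplace transform $P(p)^m/p$, where $P(p)=1-2/(1+p)^2$. We have $|P(\mathrm i)|=\sqrt2$, and $|P'|\le\sqrt2$ on the segment from $\mathrm i$ to $p=\mathrm i+1/(2m)$. Thus

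$$\sup_t|o_m(t)|\ge\frac{\operatorname{Re}p}{|p|}|P(p)|^m\ge\frac{2^{m/2}}{2m|p|}\Big(1-\frac1{2m}\Big)^m>\frac{2^{m/2}}{5m}.$$

So at some finite time, $|u^\top\xi|>2^{n/4}/(5n)-1/2$.

It remains to realize this system by data. Let $E=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$, and set

$$\Theta=I+ENE^{-1}+(ENE^{-1})^\top,\qquad y=Ev,\qquad k=cE^{-1}u.$$

As $\epsilon\to0$, we have $\Theta\to I$ and $E^{-1}\Theta E\to I+N$. So for small $\epsilon$, $\Theta$ is the Gram matrix of independent unit vectors. Take $x=X\Theta^{-1}k$, with $c>0$ chosen so that $\|x\|=1$.

Then $F(x)/c\to1$. Along the ERM flow $\dot\alpha=y-\Theta\alpha$, we have $E^{-1}\alpha\to\xi$ on bounded time intervals, so $\langle\theta,x\rangle/c\to u^\top\xi$. Choose $\epsilon$ small, and then choose $\eta$ small enough for gradient descent to approximate the flow. □

### A.5 Proof of Theorem 6

We build the trajectory backwards from $\alpha=\hat\alpha$. Let $s_i=\operatorname{sign}\hat\alpha_i$, and let $S$ be the support of the current $\alpha$. Find the point $v=\sum_{i\in S}c_is_ix_i$ of minimum norm in the convex hull of $\{s_ix_i:i\in S\}$. This is a convex quadratic program, and optimality gives

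$$\langle s_ix_i,v\rangle\ge\|v\|^2\ge0\qquad(i\in S).$$

Move $\alpha$ in the direction $-(c_is_i)_i$ until a coordinate reaches zero, and repeat. After at most $n$ segments, $\alpha=0$.

Along each segment, $s_i\langle\theta,x_i\rangle$ is non-increasing for $i\in S$. By convexity, $s_ir_i(\theta)$ is non-decreasing. The supports are nested, so $s_ir_i(\theta)\ge|\hat r_i|>0$ on every segment with $i\in S$.

Now traverse the path forwards. For a segment with increment $\Delta$, put $d=\sum_{i\in S}\Delta_i/\hat r_i$ and cut the segment into $m=\lceil d/\eta_0\rceil$ equal steps. Each step is an update (1) with

$$\eta_tq_i^{(t)}=\frac{\Delta_i}{m\,r_i(\theta^{(t)})}\in\Big[0,\frac{\Delta_i}{m\,\hat r_i}\Big]\qquad(i\in S),$$

and zero weight elsewhere. Hence $\eta_t\le\eta_0$, and sample $i$ receives total weight at most $\hat w_i$. The numbers $d$ sum to at most $1/\mu$, which bounds the number of steps. □

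### A.6 Proof of Theorem 7

#### A.6.1 The source problem

In PURE-CIRCUIT, every node takes a value in $\{0,1,\bot\}$ and is the output of exactly one gate. The gates impose the following constraints.

- NOT maps 0 to 1 and 1 to 0.
- NOR outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if the input lies in $\{0,1\}$.

Draw an edge from each input of a gate to each of its outputs. Finding a satisfying assignment is PPAD-complete, even if every node has total degree at most three (Deligkas et al., 2022, Corollary 2.3).

Give node $i$ an affine form $s_i(z)=\sum_{j\to i}m_{ji}z_j-b_i$ with $m_{ji}=\pm1$. Use $z_j-\frac12$ for NOT, and $z_j+z_{j'}-\frac12$ for NOR. For the two outputs of PURIFY, use $\frac13-z_j$ and $\frac23-z_j$. As in the threshold games of Papadimitriou & Peng (2021), we look for numbers $z_i\in[0,1]$ such that

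$$s_i(z)\ge0.02\ \Rightarrow\ z_i\le0.01,\qquad s_i(z)\le-0.02\ \Rightarrow\ z_i\ge0.99.\tag{8}$$

Rounding $z_i\le0.1$ to 0, $z_i\ge0.9$ to 1, and the rest to $\bot$ then satisfies every gate. There is enough slack to round from approximate values.

#### A.6.2 The training set

Each edge is built from a two-sample block. Let

$$G=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix},\qquad\rho=\begin{pmatrix}\varrho\\1\end{pmatrix},\qquad J=\int_0^1e^{Gs}\operatorname{diag}\big(e^{G(1-s)}\rho\big)\,ds.$$

The diagonal entries of $e^{Gs}$ are $e^s\cosh(s/4)$, and the others are $e^s\sinh(s/4)$. So for every $\varrho\ge0$ we have $J_{11}>J_{21}>0$ and $J_{22}>J_{12}>0$. In particular, $J$ is invertible.

Put $\Gamma=\operatorname{diag}(\rho)J^{-1}$. At $\varrho=0$, the first row of $\Gamma$ vanishes and $\Gamma_{21}\ne0$. Choose a small multiple $p'$ of $(0,1)^\top$, then a suitable multiple $p$ of $(1,0)^\top$, and then a small $\varrho>0$, all rational, so that

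$$|p'^\top\Gamma p-1|,\quad|p'^\top\Gamma p'|,\quad|p^\top\Gamma p'|,\quad|p^\top\Gamma p|\ \le\ 10^{-3}.\tag{9}$$

This asymmetry lets a symmetric Gram matrix carry a signal in one direction only.

Let $\epsilon>0$ be a small rational constant, and put $\Lambda=\log(1/\epsilon^2)$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\epsilon\to0$. They are uniform over circuits and weights. We create three kinds of unit-norm samples, and all inner products not listed are zero.

- **Node samples.** Node $i$ has a sample with label 1 and target residual $2\epsilon^3$.
- **Bias samples.** Node $i$ also has a sample $i^\circ$ with label 1 and target residual $1/2$. Its inner product with sample $i$ is a rational number $\kappa_i=(1+o(1))\,4\epsilon^2b_i/(\Lambda\log2)$.
- **Edge samples.** Edge $e=(j\to i)$ has two blocks, marked $+$ and $-$, each with Gram matrix $G$ and target residual $\rho$. Put $p_{e,j}=m_{ji}p$ and $p_{e,i}=p'$. For $l\in\{i,j\}$, block $\pm$ has inner products $\pm\epsilon p_{e,l}$ with node sample $l$. Its labels are $\bar y\pm\epsilon(p_{e,j}+p_{e,i})$, where $\bar y$ is a fixed rational vector within $\epsilon$ of $e^G\rho$.

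Each row of $\Theta$ has at most eight non-zero entries. For small $\epsilon$, its off-diagonal entries have absolute sum at most $1/3$, which gives the eigenvalue bounds.

Let $\hat r$ be the vector of target residuals, and put $\hat\alpha=\Theta^{-1}(y-\hat r)$. By diagonal dominance, $\hat\alpha$ tends uniformly to 1 on node samples, to $1/2$ on bias samples, and to $\int_0^1e^{Gs}\rho\,ds>0$ on blocks. So once $\epsilon$ is fixed, the numbers $\hat w_i=\hat\alpha_i/\hat r_i$ lie between positive constants, and (3) holds. The instance is computable in polynomial time.

#### A.6.3 Estimates valid for all weights

Given a solution, put $w=q\sum_t\eta_t$. Consider the flow $\dot\alpha=Wr$ on $[0,1]$, with $\alpha(0)=0$ and $r=y-\Theta\alpha$. Write $u_i=y_i-\sum_{l\ne i}\Theta_{il}\alpha_l$, so that $r_i=u_i-\alpha_i$. Then

$$r_i(t)=e^{-w_it}y_i+\int_0^te^{-w_i(t-s)}\dot u_i(s)\,ds.\tag{10}$$

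Let $V=\max_i\int_0^1|\dot\alpha_i|$ and $U=\max_i\sup_tt|\dot\alpha_i(t)|$. Multiplying (10) by $w_i$ and integrating gives $V\le\|y\|_\infty+V/3$. Multiplying it by $tw_i$ and splitting the integral at $t/2$ gives $U\le\|y\|_\infty+V/3+2U/3$. Hence

$$V,\ U=O(1).\tag{11}$$

In particular, the residuals are $O(1)$. Over the time interval of one gradient step, the flow therefore moves by $\eta_tQ(r+O(\eta_0))$, where $r$ is its residual at the start of the interval. The difference $d$ between its coefficients and those of gradient descent satisfies

$$|d_i^{(t+1)}|\le(1-\eta_tq_i)|d_i^{(t)}|+\eta_tq_i\big(\|d^{(t)}\|_\infty/3+O(\eta_0)\big).$$

By induction, $\|d\|_\infty=O(\eta_0)$. Take $\delta=\epsilon^3/2$, and take $\eta_0$ to be a small multiple of $\epsilon^3$. Then

$$\|r(1)-\hat r\|_\infty\le\epsilon^3.\tag{12}$$

#### A.6.4 Reading a solution from the weights

*Step 1: node and bias samples.* By (10) and (11), a node sample satisfies

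$$r_i(t)=e^{-w_it}+O(\epsilon),\qquad1-\alpha_i(t)=e^{-w_it}+O(\epsilon).$$

By (12), $e^{-w_i}=O(\epsilon)$, so $w_i\ge\Lambda/3$. Define

$$z_i=\Lambda/w_i\in(0,3].$$

We will show that these numbers satisfy (8).

In the same way, a bias sample has weight $\log2+o(1)$. Its velocity $\dot\alpha_{i^\circ}$ is $O(1)$ throughout, and equals $\frac12\log2+o(1)$ on the final window $\mathcal T=[1-\Lambda^{-1/2},1]$.

*Step 2: the block weights tend to one.* For an edge $e=(j\to i)$, the residuals of the two blocks are

$$r^\pm=\bar y-G\alpha^\pm\pm\epsilon g,\qquad g(t)=\sum_{l\in\{i,j\}}p_{e,l}(1-\alpha_l(t))=\sum_{l\in\{i,j\}}p_{e,l}e^{-w_lt}+O(\epsilon).$$

By (11) and (12), $W^\pm r^\pm(1)=O(1)$ and $r^\pm(1)\to\rho>0$. So $W^\pm=O(1)$. It follows that $r^\pm(t)=e^{-GW^\pm t}\bar y+O(\epsilon)$, and hence $e^{GW^\pm}\rho=e^G\rho+o(1)$.

We claim that $W=I$ is the only non-negative diagonal solution of $e^{GW}\rho=e^G\rho$. Let $\dot\beta=W(\rho+G\beta)$ with $\beta(0)=0$. Then $\rho+G\beta(t)=e^{GWt}\rho>0$, so $\beta(1)$ is the same for $W$ as for $I$. Both of its entries are positive, so $w_1,w_2>0$. The orbit satisfies

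$$\frac{d\beta_1}{d\beta_2}=\frac{w_1}{w_2}\cdot\frac{(\rho+G\beta)_1}{(\rho+G\beta)_2}.$$

By the comparison principle, orbits with different ratios $w_1/w_2$ meet only at the origin. So $w_1=w_2$. Since $\beta(1)$ is strictly increasing in this common value, $W=I$.

By compactness, $W^\pm=I+o(1)$ and $r^\pm(t)=e^{G(1-t)}\rho+o(1)$.

*Step 3: the signal on an edge.* Put

$$\xi_e=\frac{\alpha^+-\alpha^-}{2\epsilon},\qquad\Delta=\frac{w^+-w^-}{2\epsilon},\qquad v_e=p_{e,j}z_j+p_{e,i}z_i.$$

Subtracting the equations of the two blocks gives

$$\dot\xi_e=W^+(g-G\xi_e)+\operatorname{diag}(r^-)\Delta,\qquad\xi_e(0)=0.\tag{13}$$

We have $g-G\xi_e=(r^+-r^-)/(2\epsilon)$ and $g(1)=O(\epsilon)$, so (12) gives $\xi_e(1)=O(\epsilon)$. Variation of constants in (13) yields

$$\int_0^1e^{W^+Gs}W^+g(s)\,ds+\Big(\int_0^1e^{W^+Gs}\operatorname{diag}(r^-(s))\,ds\Big)\Delta=O(\epsilon).$$

The first integral is $(v_e+o(1))/\Lambda$, because $e^{-w_ls}$ concentrates at $s=0$ with mass $(z_l+o(1))/\Lambda$. The matrix in parentheses is $J+o(1)$. Thus

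$$\Lambda\Delta=-J^{-1}v_e+o(1).$$

By (13), we now have $\xi_e=O(1/\Lambda)$ and $\dot\xi_e=O(1)$ on $[0,1]$. On $[1/2,1]$ we have $g=O(\sqrt\epsilon)$, so $\dot\xi_e=O(1/\Lambda)$ there. Integrating back from $t=1$ gives $\xi_e=O(\epsilon+\Lambda^{-3/2})$ on $\mathcal T$. Substituting this into (13), we obtain

$$\Lambda\,\dot\xi_e=-\Gamma v_e+o(1)\qquad\text{on }\mathcal T.$$

*Step 4: the thresholds.* For a node sample,

$$\dot u_i=-2\epsilon^2\sum_{e\ni i}p_{e,i}^\top\dot\xi_e-\kappa_i\dot\alpha_{i^\circ}.$$

This is $O(\epsilon^2)$ throughout. Outside $\mathcal T$, the kernel $e^{-w_i(1-s)}$ has mass at most $e^{-\sqrt\Lambda/3}/w_i$. Therefore (10) becomes

$$r_i(1)=e^{-w_i}+\frac{2\epsilon^2}{\Lambda w_i}\,\sigma_i,\qquad\sigma_i=\sum_{e\ni i}p_{e,i}^\top\Gamma v_e-b_i+o(1).\tag{14}$$

By (12), the left side lies in $[\epsilon^3,3\epsilon^3]$. Since $\sigma_i=O(1)$, we get $e^{-w_i}\le\epsilon^2$ for small $\epsilon$. That is, $z_i\le1$ for every node. Then (9) and the degree bound give $|\sigma_i-s_i(z)|\le0.01$. There are two cases.

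- If $s_i(z)\ge0.02$, then (14) gives $0.02\,\epsilon^2z_i/\Lambda^2\le3\epsilon^3$. So $z_i=o(1)$.
- If $s_i(z)\le-0.02$, then (14) gives $w_ie^{-w_i}\ge e^{-\Lambda}/(50\Lambda)$. Together with $w_i\ge\Lambda$, this forces $w_i=(1+o(1))\Lambda$. So $z_i=1-o(1)$.

Hence (8) holds once $\epsilon$ is a sufficiently small absolute constant. Every solution of our instance therefore yields a solution of PURE-CIRCUIT in polynomial time. □
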